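# Embedding Principle across Widths: The Critical Outputs of Deep ReLU Networks of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the embedding principle in depth, the training outputs attained at critical points of a neural network form a set that grows with the depth. We ask what this set grows to. For ReLU networks on rational or algebraic inputs, we answer the question under an explicit non-degeneracy condition on the residuals. The decisive obstruction is arithmetic: the residual must be orthogonal to the image of the output under every derivation of the real field. When the obstructions vanish, the output is attained at a differentiable critical point of a network of width 128, whatever the sample size and input dimension. Networks of this one width therefore contain the non-degenerate critical outputs of all ReLU networks. For the squared loss on any sufficiently large dataset with two equal classes of even size, labelled $\pm1$, the critical values over all depths are exactly the algebraic numbers in $[0,1]$.

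**Keywords:** loss landscape, embedding principle, critical values, derivations.

## 1 Introduction

Bai, Luo, Xu and Zhang [1] proved that inserting a layer which acts affinely on the training data preserves both outputs and criticality. Fix the data, and let $\mathcal C_{L,m}$ be the set of training output vectors of critical points of the network with $L$ hidden layers of width $m$. Their theorem gives a hierarchy
$$\mathcal C_{1,m}\subseteq\mathcal C_{2,m}\subseteq\mathcal C_{3,m}\subseteq\cdots.$$
What is the union of this hierarchy? In particular, is it reached at a finite depth, and does it depend on $m$?

Expressivity does not settle these questions. A narrow network can simulate a wide one by evaluating one neuron at a time and keeping a running sum. However, it then has a trainable weight from the running sum to the next neuron. Criticality of the wide network does not force the gradient of that weight to vanish.

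We show that all such gradients can be cancelled at once.

***Embedding Principle across Widths:*** *on algebraic inputs, every non-degenerate critical output of every ReLU network is a critical output of all sufficiently deep networks of width 128.*

This follows from a characterization of critical outputs that refers to neither the architecture nor the inputs (Theorem 4.1). The main tool is the *critical program*, a computation in which back-propagated errors stay orthogonal to features at every step. The construction also determines the critical values on a broad class of datasets, and shows that their hierarchy never terminates (Theorem 4.2).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related works

Critical embeddings in width were developed in [2, 3, 4], and their dependence on the sample was studied in [5]. Like the lifting of [1], they enlarge a given architecture. To our knowledge, no previous result transfers general critical outputs to a narrower network.

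Trading width for depth is well understood for represented functions [6, 7, 8]. Those results do not concern the gradient of the loss. We borrow the register viewpoint from [6] and the linearized layers from [1].

Critical points have been described for linear networks [9] and for shallow ReLU networks with affine targets [10]. We use the piecewise polynomial structure of ReLU networks, as in [11]. The closest arithmetic result is the algebraic universality theorem of [12], where a dataset is built to force optimal weights into a prescribed number field. Here the dataset is fixed, and all algebraic numbers in an interval occur as critical values. Infinite families of critical functions for a particular population risk appear in [13].

Our invariant is analogous to the Dehn invariant. The idea of presenting differentials by elementary moves on configurations comes from scissors congruence and infinitesimal polylogarithms [14, 15]. We use no theorem from those subjects.

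## 3 Preliminaries

**Deep neural networks.** Networks are fully connected, with biases, scalar output and activation $\sigma(t)=\max(t,0)$. The data are $S=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$. Vectors in $\mathbb R^n$ are multiplied entrywise. We identify a set $s\subseteq[n]$ with its indicator vector, and write $e_i$ for the coordinate vectors.

**Loss function.** A parameter $\theta$ has output $f=(f_\theta(x_i))_{i\in[n]}$ and risk $R_S=\frac1n\sum_i\ell(f_i,y_i)$, where $\ell$ is differentiable in its first argument. The *residual* of any $f\in\mathbb R^n$ is the vector $r$ with $r_i=\partial_1\ell(f_i,y_i)$. We put $I=\operatorname{supp}r$.

**Back propagation.** We take $\sigma'(0)=0$. Each neuron has a *value* $h\in\mathbb R^n$ and an *adjoint* $\lambda\in\mathbb R^n$, the back-propagated derivative of the sample losses with respect to that value. Suppose the neuron is active on $s$ and receives a weight from a neuron of value $h'$. The derivatives of $nR_S$ in its bias and in that weight are
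$$\langle s\lambda,\mathbf 1\rangle,\qquad\langle s\lambda,h'\rangle.\tag{3.1}$$
For the output neuron, $s=[n]$ and $\lambda=r$.

A parameter is *critical* if all these numbers vanish, and its output is then a *critical output*. It is *regular* if no hidden pre-activation vanishes on the data. At a regular parameter the risk is differentiable.

**Derivations.** A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(uv)=uDv+vDu$. It acts on vectors entrywise. A derivation from a subfield into $\mathbb R$ extends to $\mathbb R$, with arbitrary values on a relative transcendence basis [16, Ch. VIII]. In particular, a real number is algebraic if and only if every derivation annihilates it.

## 4 Theory of the Embedding Principle across Widths

**Assumption 4.1.** The inputs are distinct and have algebraic coordinates.

All floating-point coordinates are algebraic.

### 4.1 Obstructions to criticality

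**Definition 4.1 (split).** A *split* of $f$ is a partition of $I$ into nonempty cells $C_k$, of one of the following types:

- two cells, with $\langle r,C_k\rangle=\langle rC_k,f\rangle=0$ for each;
- three cells, with $\langle r,C_k\rangle=0$ for each;
- four cells, whose sums $\langle r,C_k\rangle$ are $\kappa,-\kappa,-\kappa,\kappa$ for some $\kappa\in\mathbb R$.

The split is *$p$-mixed* if every cell contains $p$ samples with positive residuals and distinct outputs, and also $p$ samples with negative residuals and distinct outputs.

**Proposition 4.1 (necessary conditions).** (Proof in Appendix A.1.) *Every critical output satisfies*
$$\langle r,\mathbf 1\rangle=\langle r,f\rangle=0,\qquad \langle r,Df\rangle=0\ \text{ for every derivation }D.\tag{4.1}$$
*Moreover, either $f$ agrees on $I$ with an affine function of the input, or $f$ has a split.*

Thus every critical output that is not affine on $I$ has a split. Our non-degeneracy condition is that some split is mixed.

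### 4.2 Critical programs

**Definition 4.2 (critical program).** A *register* is a pair $(\lambda,h)\in\mathbb R^n\times\mathbb R^n$, consisting of an adjoint and a value. A *state* is a finite list of registers in which every adjoint is orthogonal to $\mathbf 1$ and to every value.

A *critical program* is a finite sequence of states. It starts with one register $(0,u)$, where $u$ is a linear function of the input with distinct entries. Each next state, marked by primes, is obtained by one of two steps.

(i) *Affine step:* $h'_j=\sum_kW_{jk}h_k+b_j\mathbf 1$ and $\lambda_k=\sum_jW_{jk}\lambda'_j$.

(ii) *ReLU step:* $h'=\sigma(h)$ and $\lambda=\mathbf 1_{h>0}\lambda'$ on some registers whose values have no zero entries. The other registers are unchanged.

**Lemma 4.1 (programs give critical points).** (Proof in Appendix A.2.) *Suppose a critical program with at most $m$ registers ends in the single register $(r,f)$. Then $f$ is the output of a regular critical point at width $m$ and every sufficiently large depth.*

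**Proposition 4.2 (existence of programs).** (Proof in Appendices A.3–A.7.) *There is an absolute constant $p$ with the following property. If $r=0$, or if $f$ has a $p$-mixed split and satisfies (4.1), then a critical program with at most 128 registers ends in $(r,f)$.*

The proof summarizes a state by the tensor $\sum_j\lambda_j\otimes h_j$. A bounded number of auxiliary registers lets us change this tensor by suitable terms $\gamma\otimes z$ with disjoint supports. These changes generate the sum and product rules for differentials. Condition (4.1) then allows us to reduce the tensor to zero.

### 4.3 Embedding Principle across Widths

Fix $p$ as in Proposition 4.2. The three preceding results give the main theorem.

**Theorem 4.1 (embedding principle across widths).** *Let $f\in\mathbb R^n$ have a $p$-mixed split. The following are equivalent.*

*(i) $f$ is a critical output of some ReLU network, of any widths and depth.*

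*(ii) For all sufficiently large $L$, $f$ is the output of a regular critical point of the network with $L$ hidden layers of width 128.*

*(iii) $f$ satisfies (4.1).*

The hypothesis can be checked on two neurons of a given network.

**Corollary 4.1.** *At a critical point of any ReLU network, choose two neurons in the last hidden layer with nonzero outgoing weights. Suppose each of their four joint activation patterns contains $p$ samples of each residual sign with distinct outputs. Then the same output occurs at a regular critical point of width 128.*

Indeed, by (3.1) the residual sums to zero on $[n]$ and on each of the two active sets. The four patterns therefore form a $p$-mixed split.

**Example 4.1.** Take the squared loss and any parameter with $M$ entries. Suppose each of four patterns as above contains $p(M+1)$ inputs with distinct outputs. Any $M+1$ samples support a nonzero vector orthogonal to all $M$ columns of the output Jacobian. That vector has both signs, since $\mathbf 1$ is a column. Summing such vectors with disjoint supports gives a mixed residual. So Corollary 4.1 applies to a nonempty relatively open set of the labels that make this parameter critical, however wide the network is.

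### 4.4 Critical values

Let $\ell(f,y)=(f-y)^2$, and let $\mathbb A$ be the set of real algebraic numbers. Write $\mathcal V$ for the set of critical values of all ReLU networks. Write $\mathcal V_{128}$ for the values at regular critical points of width 128, over all depths.

**Theorem 4.2 (critical values).** (Proof in Appendix A.8.) *Suppose the labels are algebraic. Divide the samples into two groups, each having at least $p+1$ labels strictly above its mean and $p+1$ strictly below. Let $v$ be the risk of predicting the group means. Then*
$$\mathbb A\cap[0,v)\ \subseteq\ \mathcal V_{128}\ \subseteq\ \mathcal V\ \subseteq\ \mathbb A\cap[0,\operatorname{Var}y].$$
*If the two means agree, then $\mathcal V_{128}=\mathcal V=\mathbb A\cap[0,\operatorname{Var}y]$. Each single architecture has only finitely many critical values.*

In particular, the hierarchy $\mathcal C_{L,128}$ increases strictly infinitely often.

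**Example 4.2.** Let the labels be $\pm1$, with classes of the same even size, at least $2p+2$. Then $\mathcal V_{128}=\mathcal V=\mathbb A\cap[0,1]$. Thus $\sqrt2-1$ is a critical value at every large depth, whereas $1/\pi$ is a critical value of no ReLU network.

## 5 Discussion

### 5.1 Differences from critical lifting

The lifting of [1] is local in the layers and does not use the labels. Its differentiable embeddings also preserve the numbers of positive and negative Hessian eigenvalues. Our construction rebuilds the network from $f$ and $r$, and guarantees only the output and first-order criticality. We do not claim that it preserves local minima, or that training visits the constructed points.

We give no bound on the depth. By Theorem 4.2, no bound depending only on the data is possible. The constants 128 and $p$ have not been optimized.

### 5.2 The two hypotheses

Mixedness supplies residuals of both signs, which we need in order to keep nonnegative features orthogonal to the adjoints. Outputs with nonzero residual and no $p$-mixed split are not classified here.

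Algebraicity of the inputs is used only for necessity. For general inputs, the proof of Proposition 4.1 gives
$$\langle r,Df\rangle=\sum_ir_i\,\nabla_xf_\theta(x_i)\cdot Dx_i.$$
If the input coordinates are algebraically independent, the vectors $Dx_i$ are arbitrary. A critical output then determines the input gradients on $I$, and their rank is a lower bound for the width of the first hidden layer.

## 6 Conclusion

On algebraic inputs, the limit of the depth hierarchy is described by (4.1) among outputs with a mixed split. This part of the limit is the same for all widths of at least 128, and on the datasets of Theorem 4.2 no finite depth reaches it. It remains open which of these outputs occur at local minima of a network of fixed width.

## Appendix A Proofs

### A.1 Proof of Proposition 4.1

The gradients of the output layer give $r\perp\mathbf 1,f$. With the activation patterns frozen, $f_i$ is an integer polynomial in $(\theta,x_i)$, and back propagation differentiates this polynomial. Since $Dx_i=0$,
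$$\langle r,Df\rangle=n\nabla R_S(\theta)\cdot D\theta=0.$$

For the last assertion, descend from the last hidden layer while maintaining the following property: on $I$ we have $f=\sum_ja_jh_j+b\mathbf 1$, and neuron $j$ has adjoint $a_jr$. Consider only neurons with $a_j\ne0$. Let $z_j$ be their pre-activations and $s_j\subseteq I$ their active sets.

If every $s_j$ is $\varnothing$ or $I$, the property passes to the preceding layer. If we reach the input, $f$ is affine on $I$.

Otherwise some active set $s$ is nonempty and proper. By (3.1), $rs_j\perp\mathbf 1,z_k$ for all $j,k$. If every $s_k$ belongs to $\{\varnothing,s,I\setminus s,I\}$, then
$$\langle rs,f\rangle=\sum_ka_k\langle rss_k,z_k\rangle=0,$$
which gives a split with two cells.

If not, $s$ and another active set $s'$ cut $I$ into at least three nonempty cells. The residual sums on $s\cap s'$, $s\setminus s'$, $s'\setminus s$ and the remainder are $\kappa,-\kappa,-\kappa,\kappa$. If one of these sets is empty, then $\kappa=0$. In either case we have a split. ∎

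### A.2 Proof of Lemma 4.1

Represent each state by one layer. A register that passes linearly is given a large positive bias, which the next layer subtracts. These constant shifts do not affect orthogonality.

A ReLU step is one layer with identity weights. Its gradients pair the old adjoints with the old values and $\mathbf 1$, so they vanish.

For an affine step, factor $W=W_2W_1$ with $W_1$ surjective and $W_2$ injective, and use two linearized layers. Since $W_1^\top$ is injective, the intermediate adjoints lie in the span of the old adjoints. Since $W_2$ is injective, the intermediate values lie in the span of $\mathbf 1$ and the new values. Hence both layers have zero gradient.

The first hidden layer has zero adjoint, and the output layer has zero gradient because $r\perp\mathbf 1,f$. Pad each layer to width $m$ with neurons having zero weights and bias $-1$. The resulting point is regular and critical. A ReLU step acting on no register adds one further layer. ∎

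### A.3 Loads and gates

Let $\Lambda\subseteq\mathbb R^n$ be a subspace. A set $E$ is *rigid* for $\Lambda$ if $0$ is the only vector of $\Lambda$ that is nonnegative on $E$. Equivalently, the evaluations at points of $E$ positively span the dual of $\Lambda$. We use two consequences.

- Every linear functional on $\Lambda$ is the pairing with a vector that is strictly positive on $E$ and zero elsewhere.
- By Steinitz's theorem, $E$ contains a rigid set of size at most $2\dim\Lambda$ (see [17]).

A set $s$ is *admissible* for $\Lambda$ if no vector of $\Lambda$ has a nonzero nonnegative restriction to $s$ or to $s^c$. Stiemke's lemma [18] says that a subspace containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. Hence an admissible $s$ has a *control* $c$: a vector that is positive on $s$, negative on $s^c$, and satisfies $sc,\,s^cc\perp\Lambda$.

An *extended program* is a sequence of states, each with at most 20 registers, starting from the empty state. It uses affine steps and two further kinds of step.

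- A *load* appends a register $(0,v)$.
- A *gate* replaces some registers $(s_j\gamma_j,z_j)$ by $(\gamma_j,s_jz_j)$.

For each step, let $\Gamma$ be the span of all adjoints before and after it. We require that $\dim\Gamma\le10$, that $\Gamma$ have two disjoint rigid sets, and that the sets $s_j$ of a gate be admissible for $\Gamma$.

**Lemma A.1.** *The final state of an extended program is the final state of a critical program with at most 104 registers.*

*Proof.* For a given step, choose disjoint rigid sets $B_+,B_-$ for $\Gamma$, each of size at most 20, and put $B=B_+\cup B_-$. A *toolbox* consists of:

- a basis of the vectors of $\Gamma^\perp$ supported on $B$;
- one vector $u\in\Gamma^\perp$ with distinct entries outside $B$.

Such a $u$ exists because its pairing with $\Gamma$ can be corrected on $B$. The toolbox is carried through the step in at most 41 registers with zero adjoints. The initial register of a critical program is a toolbox for $\Gamma=0$.

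Suppose the current adjoints span $\Lambda\subseteq\Gamma$. We claim that any $v\perp\Lambda$ can be computed from the toolbox, using two working registers with zero adjoints.

Choose a threshold $\tau_k$ just below each entry of $u$ outside $B$. The restrictions of $\sigma(u-\tau_k\mathbf 1)$ to $B^c$ form a triangular basis. By rigidity, there is a vector $z_k$ that equals $u-\tau_k\mathbf 1$ outside $B$, is positive on $B_+$ and negative on $B_-$, and satisfies $\sigma(z_k),\sigma(-z_k)\perp\Gamma$.

The difference $z_k-u+\tau_k\mathbf 1$ is supported on $B$ and orthogonal to $\Gamma$. So $z_k$ is an affine function of the toolbox. Accumulating multiples of $\sigma(z_k)$ one at a time, we compute a vector $v'\perp\Gamma$ that equals $v$ outside $B$.

Next choose $z$ equal to $-1$ outside $B$, positive on $B_+$ and negative on $B_-$, such that $\sigma(z)$ and $\sigma(-z)$ both pair with $\Gamma$ as $v$ does. Then $z+\mathbf 1$ and $v-v'-\sigma(z)$ lie in the span of the toolbox, and $\sigma(z)\perp\Lambda$. This computes $v$, and every intermediate value is orthogonal to $\Lambda$.

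The claim implements loads. Between two steps, it also lets us compute the next toolbox and erase the previous one.

For a gate, compute a control $c$ for each gated register $(s\gamma,z)$, scaled so that $|c|>|z|$ entrywise. Perform the following affine, ReLU and affine steps in parallel for these registers:
$$(s\gamma,z),(0,c)\ \longrightarrow\ (s\gamma,c+z),(-s\gamma,c)\ \longrightarrow\ (\gamma,s(c+z)),(-\gamma,sc)\ \longrightarrow\ (\gamma,sz).$$
Orthogonality holds throughout because $c,sc\perp\Gamma$. The number of registers never exceeds $20+2\cdot41+2=104$. ∎

### A.4 Positions

Tensors belong to $\mathbb R^n\otimes(\mathbb R^n/\mathbb R\mathbf 1)$. For a shortest expression $T=\sum_j\lambda_j\otimes h_j$, put
$$\Lambda(T)=\operatorname{span}\{\lambda_j\},\qquad H(T)=\operatorname{span}\{\mathbf 1,h_j\}.$$

A *position* is a pair $(\Lambda,T)$ such that $\Lambda(T)\subseteq\Lambda\subseteq H(T)^\perp$, $\dim\Lambda\le10$, and $\Lambda$ has two disjoint rigid sets. A state with at most ten registers *represents* this position if its adjoints span $\Lambda$ and $\sum_j\lambda_j\otimes h_j=T$. Any basis of $\Lambda$ gives such a state, with values in $H(T)$.

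A position is *attainable* if an extended program ends in a state representing it. The position $(0,0)$ is attainable.

**Lemma A.2.** *Let $(\Lambda,T)$ be a position. In (R2) and (R3), assume $\dim\Lambda\le9$ and $\gamma\in\Lambda$.*

*(R1) If $(\Lambda',T)$ is attainable for some $\Lambda'\subseteq\Lambda$, then every state representing $(\Lambda,T)$ ends an extended program.*

*(R2) Suppose $s\gamma\perp H(T)$, and each of $s,s^c$ contains two disjoint rigid sets for $\Lambda$. Then $(\Lambda+\mathbb Rs\gamma,T)$ is a position. If it is attainable, so is $(\Lambda,T)$.*

*(R3) Suppose $z\perp\Lambda$, and $z$ vanishes on an admissible set $s\supseteq\operatorname{supp}\gamma$. Then $(\Lambda,T)$ is attainable if and only if $(\Lambda,T+\gamma\otimes z)$ is.*

*Proof.* (R1) Let $(\lambda'_k,h'_k)$ be the attained state and $(\lambda_j,h_j)$ the desired one. Write $\lambda'_k=\sum_jW_{jk}\lambda_j$ and $u_j=h_j-\sum_kW_{jk}h'_k$. Then $\sum_j\lambda_j\otimes u_j=0$.

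Choose a basis $(v_l)$ of $\operatorname{span}\{u_j\}$ modulo constants, and write $u_j=\sum_lV_{jl}v_l+b_j\mathbf 1$. We have $v_l\perp\Lambda'$ and $\sum_jV_{jl}\lambda_j=0$. Load the vectors $v_l$, then apply the affine step with matrix $[W\ V]$ and bias $b$.

(R2) If $E\subseteq s$ and $E'\subseteq s^c$ are rigid for $\Lambda$, then $E\cup E'$ is rigid for $\Lambda+\mathbb Rs\gamma$. The two spaces have the same restrictions to $s$ and to $s^c$, so $s$ is admissible. Append $(s\gamma,0)$ to a basis state for $(\Lambda,T)$. By (R1), the resulting state can be reached. Now gate its last register to $(\gamma,0)$.

(R3) Append $(\gamma,z)$ to a basis state for $(\Lambda,T)$. The gate $s$ turns this register into $(\gamma,0)$. For the converse, use $-z$. ∎

### A.5 Moving the adjoint space

Fix $q=1000$. A subspace $H\ni\mathbf 1$ is *spread* if $\dim H\le4$ and every nonzero vector of $H$ has at least $q$ nonzero entries. We use two elementary facts about a spread space.

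- Outside any set of fewer than $q$ samples there is a *determining set*: a set of at most four samples to which $H$ restricts injectively.
- Any $\dim H+1$ samples support a nonzero vector of $H^\perp$, which we call a *piece*. A piece has entries of both signs.

A nine-dimensional space $\Lambda\subseteq H^\perp$ is *ample for $H$* if there is a set $s$ with two properties. First, each of $s,s^c$ contains three disjoint rigid sets. Second, for every $i\in[n]$ the map
$$M_i:\Lambda\to H^*\times\mathbb R,\qquad \xi\mapsto\bigl(\langle s\xi,\cdot\rangle|_H,\ \xi_i\bigr)$$
is onto. Ampleness passes to subspaces of $H$ containing $\mathbf 1$.

Fix $\Lambda_0\subseteq H^\perp$ of dimension at most three, and put $k=9-\dim\Lambda_0$. A *frame* is a tuple $K\in(H^\perp)^k$, and we write $\Lambda_K=\Lambda_0+\operatorname{span}K$. A set is *rigid for $K$* if no nontrivial linear combination of $K$ and a basis of $\Lambda_0$ is nonnegative on it. This is an open condition on $K$, by compactness of the sphere of coefficients.

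Let $\mathcal R$ be the open set of frames with six disjoint rigid sets. Let $\mathcal A\subseteq\mathcal R$ be the open set on which $\Lambda_K$ is ample.

**Lemma A.3.** *Let $H$ be spread. Then $\mathcal A$ is dense in $\mathcal R$. For $T\in\Lambda_0\otimes H$, the positions $(\Lambda_K,T)$ with $K\in\mathcal A$ are either all attainable or all unattainable.*

*Proof.* **Step 1: density.** At a point of $\mathcal R$, choose six disjoint rigid sets of size at most 18, and four further disjoint determining sets. Let $s$ be the union of three of the rigid sets and two of the determining sets.

Suppose $sh+ce_i=h'$ with $h,h'\in H$. Restriction to $s^c\setminus\{i\}$ gives $h'=0$. Restriction to $s\setminus\{i\}$ then gives $h=0$, so $c=0$. Hence $M_i$, viewed as a map on all of $H^\perp$, is onto.

The frames on which it fails to be onto therefore lie in an algebraic set of codimension $k-\dim H\ge2$. Thus $\mathcal R\setminus\mathcal A$ is locally contained in an algebraic set of codimension at least two.

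**Step 2: connectedness.** Given $K,K'\in\mathcal R$, choose six small rigid sets for each. Form a frame $K''$ in which every vector is a sum of six pieces. Choose all pieces to have disjoint supports that avoid the twelve rigid sets.

A rigid set of $K$, together with the support of one piece of each vector, is rigid for $K''$. Hence $K''\in\mathcal R$.

The frames $K+tK''$ agree with $K$ on its rigid sets, so they stay in $\mathcal R$. For large $t$, rescale to $K/t+K''$, which is joined to $K''$ by a short segment in $\mathcal R$. The same applies to $K'$. So $\mathcal R$ is connected, and by Step 1 so is $\mathcal A$.

**Step 3: local motion.** We use the usual submersion argument of control theory. Fix $K_0\in\mathcal A$ with its set $s$, and let $s_i=s\triangle\{i\}$. Each of $s_i,s_i^c$ contains two disjoint rigid sets.

For $K$ near $K_0$, surjectivity of $M_i$ gives $\xi^{(i)}\in\Lambda_K$, smooth in $K$, with $\xi^{(i)}_i=1$ and $s_i\xi^{(i)}\perp H$. Also choose a smooth basis $(\eta^{(l)})$ of $\{\eta\in\Lambda_K:s\eta\perp H\}$.

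The vectors $s_i\xi^{(i)}$ and $s\eta^{(l)}$ span $H^\perp$. Indeed, $s_i\xi^{(i)}=s\xi^{(i)}\pm e_i$. Subtracting multiples of these from a vector of $H^\perp$ therefore leaves an element of $s\Lambda_K\cap H^\perp$. Denote the spanning vectors by $v_j(K)$.

An *elementary move* adds a small multiple of $v_j(K)$ to one vector of $K$. By (R1) and (R2), attainability after the move implies attainability before it.

Compose these moves over all $j$ and all frame vectors, with independent small coefficients $\varepsilon$. We obtain a smooth map $\Phi(K,\varepsilon)$ with $\Phi(K,0)=K$, whose derivative in $\varepsilon$ at $0$ is onto. Hence $(K,\varepsilon)\mapsto(K,\Phi(K,\varepsilon))$ is a submersion at $(K_0,0)$. Its image contains $U\times U$ for some neighborhood $U$ of $K_0$.

Attainability is therefore locally constant on the connected set $\mathcal A$. ∎

Call a tensor $T$ with spread $H(T)$ *solvable* if $(\Lambda,T)$ is attainable for every $\Lambda\supseteq\Lambda(T)$ that is ample for $H(T)$. By Lemma A.3, it suffices to check one such $\Lambda$. By (R1), the zero tensor is solvable.

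A *sign pair* of a vector is a pair of samples at which it has strictly opposite signs.

**Lemma A.4.** *Let $H$ be spread. Let $\Lambda_0\perp H$ be spanned by $\gamma$ and one or two vectors $\mu_j$. Let $T\in\Lambda_0\otimes H$, and let $z\in H$ vanish on $\operatorname{supp}\gamma$. Assume the following.*

*(a) $\gamma$ has at least $q$ entries of each sign.*

*(b) Each $\mu_j$ has at least $q$ entries of each sign on the set $Q_j$ where the other generators vanish.*

*(c) For each $j$, $z$ vanishes on a sign pair of $\mu_j$ in $Q_j$.*

*Then $T$ is solvable if and only if $T+\gamma\otimes z$ is.*

*Proof.* A sign pair of $\gamma$, together with a sign pair of each $\mu_j$ in $Q_j$, is rigid for $\Lambda_0$. Choose six disjoint such sets $E_1,\dots,E_6$, using the pairs from (c) in $E_1$. Put $s=\operatorname{supp}\gamma\cup E_1$, so that $z$ vanishes on $s$.

Build a frame from pieces as in Step 2 above, avoiding these six sets. Place the first piece of each vector in $s$ and the second in $s^c$. This frame lies in $\mathcal R$ and has a rigid set inside $s$.

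Moreover, no nontrivial combination of the frame and the $\mu_j$ is nonnegative on $s^c$. The sign pairs in $E_2$ force the coefficients of the $\mu_j$ to vanish, and the second pieces then force the rest to vanish.

These properties are open, so they hold for a nearby $K\in\mathcal A$. Since $\gamma$ vanishes on $s^c$, the set $s$ is admissible for $\Lambda_K$. Now apply (R3). ∎

### A.6 Derivations are the only obstruction

**Lemma A.5.** *Suppose that $h$ is nonconstant, $\operatorname{span}\{\mathbf 1,h\}$ is spread, and $\lambda\perp\mathbf 1,h$ has at least $200q$ entries of each sign. If $\langle\lambda,Dh\rangle=0$ for every derivation $D$, then $\lambda\otimes h$ is solvable.*

*Proof.* A *table* consists of two channels $(\lambda_a,h_a)$, $a=1,2$, with the following properties.

- The value $h_a$ is specified only on $\operatorname{supp}\lambda_a$, and $\lambda_a\perp\mathbf 1,h_a$.
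- Channel $a$ has a *reserved set* $P_a$, consisting of $10q$ positive and $10q$ negative entries of $\lambda_a$. The other adjoint vanishes on $P_a$.

We call $\lambda_a(i)$ the *mass* of channel $a$ at sample $i$. A sample is *empty* if both masses vanish. An *extension* fills in the unspecified values so that $H=\operatorname{span}\{\mathbf 1,h_1,h_2\}$ is spread and orthogonal to both adjoints. Its tensor is $\lambda_1\otimes h_1+\lambda_2\otimes h_2$.

**Step 1: solvability depends only on the table.** Suppose $G$ is spread with $\dim G\le3$, and $q+3$ coordinates of $v$ are chosen generically. Then $G+\mathbb Rv$ is spread, because $v$ agrees with a vector of $G$ on at most three of those coordinates.

Each $h_a$ is free on the other channel's reserved set. One coordinate there enforces orthogonality, and the others can be generic. Hence extensions exist. They still exist if we prescribe any free values outside the reserved sets and up to $5q$ free values within each reserved set.

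Let $(h_1,h_2)$ and $(h'_1,h'_2)$ be two extensions. Choose a generic completion $h''_1\perp\lambda_2$ of channel 1 that agrees with $h_1$ on one sign pair of $\lambda_2$ in $P_2$, and with $h'_1$ on another. Apply Lemma A.4 with $\gamma=\lambda_1$ and $\mu_1=\lambda_2$. It shows that $h''_1$ can replace either $h_1$ or $h'_1$ without changing solvability. Repeating the argument for channel 2 joins the two extensions.

**Step 2: a local move.** Let $F$ consist of at most three unreserved samples, and choose the free values on $F$ arbitrarily. Suppose $\gamma\perp\mathbf 1,h_1,h_2$ is supported on $F$. Suppose also that $z=c_1h_1+c_2h_2+c_0\mathbf 1$ vanishes on $F$, where $c_1c_2\ne0$. We claim that
$$(\lambda_1,\lambda_2)\longmapsto(\lambda_1+c_1\gamma,\ \lambda_2+c_2\gamma)\tag{A.1}$$
does not change solvability.

Choose $Y\subset P_1$ of size $4q$. Take an extension in which $z$ also vanishes on $Y$, on a sign pair in $P_1\setminus Y$, and on a sign pair in $P_2$. This is possible because one of the two values is free at each of these samples. Let $\eta\in H^\perp$ be a sum of $q$ disjoint pieces in $Y$.

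The tensors of the two tables are $T$ and $T'=T+\gamma\otimes z$. Lemma A.4 shows that each is solvable exactly when
$$T+(\gamma+\eta)\otimes z=T'+\eta\otimes z$$
is solvable. This proves the claim.

In particular, suppose $(h_1,h_2)$ coincides at samples $i$ and $j$. Taking $\gamma=e_i-e_j$, we can move arbitrary mass between them in either channel. Here we use that every $(c_1,c_2)$ is a sum of two vectors with nonzero entries.

**Step 3: making room.** Divide $[n]$ into halves $I_1,I_2$, of sizes differing by at most one. Arrange that each contains at least $10q+2$ entries of $\lambda$ of each sign. Correct $I_1\lambda$ at two samples with different values of $h$ to obtain $\lambda_1\perp\mathbf 1,h$, and put $\lambda_2=\lambda-\lambda_1$. With $h_1=h_2=h$, this is an extension of a table, with tensor $\lambda\otimes h$.

Move channel-2 masses from $I_2$ to samples of $I_1$ where channel 2 is vacant, until $40q+1$ samples are empty. The free values permit the required coincidences. On $40q$ of the empty samples set $h_1=h_2=0$, and create pairs of masses $\pm1$ to form new reserved sets. Release the old reserved sets.

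Use the remaining empty sample as a buffer. Through it, any unreserved mass can move to any unreserved sample where its channel is vacant or has the same value. These moves preserve the signed measures
$$\nu_a=\sum_i\lambda_a(i)\,\delta_{h_a(i)}.$$
The new reserved sets contribute zero to these measures. Since $n\ge400q$, whenever each $\nu_a$ has at most $n/2+100$ atoms, we can merge equal values and empty three samples besides the buffer.

**Step 4: the sum and product rules.** For $u\in\mathbb R$, define
$$\{u\}=\delta_u-(1-u)\delta_0-u\delta_1.$$
Then $\{0\}=\{1\}=0$. The remaining symbols form a basis of the finitely supported measures with zero total mass and zero first moment. Initially,
$$\nu:=\nu_1+\nu_2=\sum_i\lambda_i\{h_i\}.$$

On three empty samples, take channel values $(0,u,1)$ and $(t,cu+t,c+t)$, where $c\ne0$. Apply (A.1) with $(c_1,c_2)=(c,-1)$ and with $\gamma$ a multiple of $(u-1,1,-u)$. This adds to $(\nu_1,\nu_2)$ any multiple of
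$$\bigl(c\{u\},\ -\{cu+t\}+(1-u)\{t\}+u\{c+t\}\bigr).$$

The case $c=1$, $t=0$ transfers a symbol between channels. Assign each distinct entry of the original vector $h$ to one channel, with at most $\lceil n/2\rceil$ entries in each. Assign all other symbols to channel 1, and restore this assignment after every move.

Provided at most 90 other symbols are present, we can thus add to $\nu$ any multiple of
$$\rho(u,c,t)=c\{u\}-\{cu+t\}+(1-u)\{t\}+u\{c+t\}.$$
For $c=0$ this expression is zero, so that case is also allowed. Direct calculation gives
$$\rho(u,c,0)=c\{u\}+u\{c\}-\{cu\},$$
$$\rho(u,1,t)+u\rho(t,1,1)=\{u\}+\{t\}-\{u+t\}+ut\{2\}.$$
At $u=c=t=2$, the second expression minus the first is $2\{2\}$. Hence both
$$\{uv\}-u\{v\}-v\{u\}\qquad\text{and}\qquad\{u+v\}-\{u\}-\{v\}\tag{A.2}$$
are combinations of at most five expressions $\rho$. Adding either involves at most 20 further symbols.

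**Step 5: polynomial relations.** For $Q\in\mathbb Z[X_1,\dots,X_n]$, put
$$\Delta(Q)=\{Q(h)\}-\sum_i\partial_iQ(h)\{h_i\}.$$
We have $\Delta(0)=\Delta(1)=0$. Up to sign, both
$$\Delta(X_iQ)-h_i\Delta(Q)\qquad\text{and}\qquad\Delta(Q\pm Q')-\Delta(Q)\mp\Delta(Q')$$
are of the form (A.2).

Write a polynomial $P$ as a sum of signed monomials, allowing repetitions. We can add any real multiple of $\Delta(P)$ to $\nu$ by building each monomial one factor at a time and then merging it into the partial sum. Between uses of (A.2), only the current monomial and the partial sum contribute extra symbols. The storage bound is therefore respected, whatever the size of $P$.

If $P(h)=0$, then $\Delta(P)=-\sum_i\partial_iP(h)\{h_i\}$. We claim that $\lambda$ is a real linear combination of the gradients $\nabla P(h)$ of such polynomials. Let $v$ be orthogonal to all of them. Then $Q(h)\mapsto\nabla Q(h)\cdot v$ is a well-defined derivation on $\mathbb Z[h]$. It extends to the fraction field and then to $\mathbb R$, with $Dh=v$. By hypothesis $\langle\lambda,v\rangle=0$, which proves the claim.

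We can therefore reach $\nu=0$. Each symbol is kept in only one channel, so $\nu_1=\nu_2=0$. After merging equal values, only the reserved masses remain, and their values are zero. Extending both values by zero gives the zero tensor, which is solvable. ∎

### A.7 Proof of Proposition 4.2

Assume first that $I=[n]$.

**The final gate.** Put $m_k=\langle rC_k,f\rangle$, so that $\sum_km_k=0$. A four-cell split with $\kappa=0$ becomes a three-cell split when two cells are merged. A three-cell split with some $m_k=0$ becomes a two-cell split when the other cells are merged. It remains to treat three cases. In the first two, $\beta$ is a cellwise constant vector to be chosen later.

- *Two cells.* Take $s_j=C_j$, $a=s_1+s_2$ and $h=f+\beta$.
- *Three cells, all $m_k\ne0$.* Take $s_1=C_1\cup C_2$, $s_2=C_2\cup C_3$, $a=m_1s_1+m_3s_2$ and $h=f/a+\beta$. The numbers $\langle rC_k,h\rangle$ are then $1,-1,1$.
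- *Four cells, $\kappa\ne0$.* Take $s_1=C_1\cup C_2$, $s_2=C_1\cup C_3$, $s_3=[n]$, $a=s_3$ and
$$h=f-\kappa^{-1}\langle rs_2,f\rangle s_1-\kappa^{-1}\langle rs_1,f\rangle s_2.$$

In each case, $a=\sum_ja_js_j$ has no zero entries, and $\Lambda_1=\operatorname{span}\{rs_j\}$ is orthogonal to $\mathbf 1$ and $h$. Moreover, for suitable scalars $b_j$,
$$f=b_0\mathbf 1+\sum_js_j(a_jh+b_j\mathbf 1).\tag{A.3}$$
Put $\lambda=ar$. Applying a derivation to (A.3) and pairing with $r$ gives
$$\langle\lambda,Dh\rangle=\langle r,Df\rangle=0.$$

For any space of cellwise multiples of $r$, one sign pair of $r$ from each cell forms a rigid set. Every union of cells is admissible for such a space. So the state $(rs_j,\,a_jh+b_j\mathbf 1)_j$ leads to $(r,f)$ by one gate and one affine step. By (R1), it suffices to attain $(\Lambda_1,\lambda\otimes h)$.

**Enlarging the adjoint space.** We repeatedly divide every cell into two, sharing its distinguished samples of each sign about equally. Let $s$ be the union of one half of each cell.

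Suppose the current space $\Lambda$ has dimension at least three. Then some nonzero $\gamma\in\Lambda$ satisfies $s\gamma\perp\mathbf 1,h$. The vector $s\gamma$ is a cellwise multiple of $r$ for the new partition but not for the old one. Thus (R2) reduces the problem to a space of one higher dimension.

If $\dim\Lambda_1=2$, the first enlargement uses $\beta$. Choose the halves to have nonzero residual sums, moving one sample if necessary. Take a nonzero $\gamma\in\Lambda_1$ with $\langle s\gamma,\mathbf 1\rangle=0$. On a cell $C$ where $\gamma\ne0$, we have $\langle s\gamma,C\rangle\ne0$. A suitable multiple $\beta$ of $C$ then gives $\langle s\gamma,h\rangle=0$.

After at most seven divisions, $\dim\Lambda=9$ and there are at most 384 cells. On each original cell, $h$ is an injective affine function of $f$. If $p$ is a large enough absolute constant, each final cell therefore contains as many samples of each sign with distinct values of $h$ as we need below. In particular, the hypotheses of Lemma A.5 hold.

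**Ampleness.** Fix six disjoint rigid sets made of sign pairs, and let $s_0$ be the union of three of them. Let $g_i\in\Lambda^*$ be evaluation at sample $i$. These functionals are nonzero, because $\lambda\in\Lambda$ has no zero entries. They are proportional within each cell. Define
$$V(s)=\sum_{i\in s}(g_i,h_ig_i)\in(\Lambda^*)^2.$$
We need the two components of $V(s)$, together with $g_i$, to be linearly independent for every $i$. This condition is $G(V(s))\ne0$, where $G$ is a product of one Gram determinant per cell. The polynomial $G$ is nonzero and has degree $N\le1536$.

Two samples with different values of $h$ from each cell give increments $(g_i,h_ig_i)$ that span $(\Lambda^*)^2$. Choose $N$ disjoint such families, avoiding the six rigid sets. By multilinearity, the polarization of the leading form of $G$ is nonzero on some choice of one increment from each family.

The iterated finite difference of $G$ at $V(s_0)$ along these increments is then nonzero. Hence $G(V(s_0\cup s'))\ne0$ for some subset $s'$ of the chosen samples. So $\Lambda$ is ample.

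By Lemma A.5, $(\Lambda,\lambda\otimes h)$ is attainable. Lemma A.1 now gives the required critical program, with at most 104 registers.

**Samples with zero residual.** While all adjoints vanish, the proof of Lemma A.1 computes any vector. This settles the case $r=0$.

Otherwise, construct the program on $I$ and fix $i_0\in I$. Extend its adjoints by zero, and extend its values by copying coordinate $i_0$. Compute the extended initial value first, while all adjoints vanish.

Let $z$ be the difference between $f$ and the resulting output, so that $z$ vanishes on $I$. Let $c$ equal $-M$ on $I$ and $M$ elsewhere, where $M>\|z\|_\infty$. Both vectors are orthogonal to every adjoint. Compute them at the start and carry them in two extra registers.

Finally add $z=\sigma(c+z)-\sigma(c)$ to the output. These two registers have zero adjoints before the ReLU step. After it, their adjoints are $\pm r$ and their values vanish on $I$. Orthogonality is preserved, and fewer than 128 registers are used. ∎

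### A.8 Proof of Theorem 4.2

Here $r=2(f-y)$ and $Dy=0$. Hence $D(R_S)=\langle r,Df\rangle/n$, so the derivation condition in (4.1) says exactly that the risk is algebraic. At a critical point, $f-y\perp\mathbf 1,f$ gives
$$\|y-\bar y\mathbf 1\|^2=\|f-y\|^2+\|f-\bar y\mathbf 1\|^2.$$
This proves the upper inclusion.

For the lower inclusion, let $g$ be the vector of group means and put $u=g-y$. Fix $t\in(0,1)$ with $tv$ algebraic. In each group, mark $p$ positive and $p$ negative entries of $u$.

Choose $w$ with the same signs as $u$ at the marked samples. Adjust it on an unmarked sign pair of $u$ in each group, and rescale, so that on each group $w\perp\mathbf 1,u$ and $\|w\|=\|u\|$. Define
$$f=y+tu+\sqrt{t(1-t)}\,w=g-(1-t)u+\sqrt{t(1-t)}\,w.$$
On each group we have $f-y\perp\mathbf 1,f$. The risk is $tv$, and the marked residuals have the signs of $u$.

For marked samples $i\ne j$ in one group, $e_i-e_j$ is not a combination of $\mathbf 1$ and $u$ on that group. Hence $f_i-f_j$ is a nonconstant affine function on the sphere of permitted $w$. A small perturbation on that sphere makes the marked outputs distinct. The two groups, intersected with $I$, now form a $p$-mixed split. Theorem 4.1 gives $tv\in\mathcal V_{128}$.

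The value $0$ is the case $r=0$ of Proposition 4.2. The value $\operatorname{Var}y$ is attained by making every hidden neuron strictly inactive and setting the output bias to $\bar y$. When the group means agree, $v=\operatorname{Var}y$, and the claimed equality follows.

Finally, a fixed architecture has finitely many activation patterns. Every critical point is a critical point of the polynomial obtained by freezing its pattern. A real polynomial has finitely many critical values, by the semialgebraic Sard theorem [19]. ∎
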